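\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{gluing}{Gluing Lemma}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{remark}{Remark}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\wX}{\widetilde{X}}

\title{Functional Registration Without Local Variations:\\
Identifiability, Rigidity, and Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chakraborty and Panaretos that amplitude
and phase variation are identifiable when a rank one process is observed through
a random time warp with identity mean. The existing proofs reconstruct the warp
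from the local variation measure of the observed curve. Ours needs no
reconstruction. We couple two candidate models so that they produce the same
curve, note that their relative warp cannot be random, and take one expectation.
The argument uses no derivatives, optimal transport or covariance operators.
It therefore applies to all continuous warps, and to every continuous template
that is constant on no interval. This condition on the template is also necessary.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Background and Contributions}

\subsection*{Background}

The curves in a functional sample may differ in the size of their features
(amplitude variation) and in the timing of those features (phase variation).
The usual model is $\wX=X\circ T^{-1}$, where $X$ is a latent random function on
$[0,1]$, $T$ is a random \emph{warp map}, and only $\wX$ is observed. One assumes that
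\begin{itemize}
\item[(a)] $T$ is almost surely an increasing homeomorphism of $[0,1]$, and
\item[(b)] $E\{T(t)\}=t$ for all $t\in[0,1]$.
\end{itemize}
Registration is the recovery of $X$ and $T$. It has been approached through
landmarks \citep{KG92}, self-modelling warps \citep{GG04}, pairwise
synchronisation \citep{TM08} and the Fisher--Rao metric \citep{SWKKM11};
\citet{MRSS15} give a survey.

Whether the law of $\wX$ determines that of $(X,T)$ depends on the rank of $X$.
The main theorem of \citet[Theorem~1]{CP21} says that it does in the rank one model
\begin{equation}\label{model}
X(t)=\xi\phi(t),
\end{equation}
where $\xi$ is a random scalar, the template $\phi$ is deterministic, $\phi$ and
$T$ are $C^1$, and $\phi'$ has at most countably many zeros. No independence
between $\xi$ and $T$ is needed. The same authors give counterexamples in rank
two, and \citet{WK19} independently found that rank one is the limit.

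The proof of Chakraborty and Panaretos rests on the local variation distribution
$F_f(t)=\int_0^t|f'|\big/\int_0^1|f'|$. They show that $f\mapsto F_f$ is
continuous into Wasserstein space, and identify $F_\phi$ as the Fr\'echet mean of
$F_{\wX}$ by a result of \citet{PZ16}. They then recover
$T=F_{\wX}^{-1}\circ F_\phi$, carry joint laws through this formula, and obtain
$\phi$ from a covariance operator. \citet[Theorem~2.1]{FH19} add a random vertical
shift; they describe their proof as the same argument with some steps shortened.
We know of no other proof. The Wasserstein language can be avoided by working from
Lemma~1 of \citet{CP21}. Even then one must introduce $F_f$, find how it changes
under warping, prove it invertible, and check that the resulting reconstruction of
$(X,T)$ is measurable.

\subsection*{Our Contributions}

\begin{enumerate}
\item We prove the identifiability theorem without any of these steps
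(Theorem~\ref{thm:main}). The proof consists of one lemma about a bounded monotone
sequence and three short paragraphs. Its only outside ingredient is the textbook
gluing lemma.
\item The same proof removes all smoothness and moment assumptions, and allows a
random vertical shift (Corollary~\ref{cor:shift}). Counterexamples show that the
remaining conditions on $\phi$ and $\xi$ cannot be dropped.
\end{enumerate}

The idea is to compare two models directly. If their observations have the same
law, we may arrange that they have the same observation. The relative warp
$H=T_2^{-1}\circ T_1$ then turns $\phi_2$ into a multiple of $\phi_1$. At most one
warp can do that, so $H$ is deterministic, and (b) makes it the identity.

The deterministic parts of this argument have precedents. As we recall it, the
finite-sample identifiability argument of \citet{GG04}, for piecewise monotone
templates, also shows that a relative warp is common to all curves and then
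averages it away. Fixing a time scale by centring relative warps is likewise
central to \citet{TM08} and \citet{SWKKM11}. It is known that a path without flat
stretches is preserved by no nontrivial warp. We recall this fact, and its proof by
iteration, from \citet{FR07}; see \citet[Proposition~3]{Wu26} for the piecewise
monotone case. Our Lemma~\ref{lem:rigid} is a small variant, proved in full below.
What we add is that a coupling reduces the whole distributional theorem to this
elementary fact.

\section{Identifiability and Counterexamples}

Let $\mathscr{H}$ be the group of increasing homeomorphisms of $[0,1]$, with
identity $Id$. Call a function \emph{nowhere flat} if it is constant on no interval
of positive length. Random functions are Borel random elements of $C[0,1]$, so
$\eqd$ amounts to equality of finite-dimensional distributions.\footnote{The model
is well defined in this space. The set $\mathscr{H}$ is Borel, being given by
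$h(0)=0$, $h(1)=1$ and $h(p)<h(q)$ for rational $p<q$. Composition is continuous,
and so is inversion on $\mathscr{H}$, since
$\|g^{-1}-h^{-1}\|_\infty=\|h^{-1}\circ h-h^{-1}\circ g\|_\infty$.}

\begin{theorem}[Identifiability]\label{thm:main}
For $i=1,2$, let $\phi_i\in C[0,1]$ be deterministic and nowhere flat, with
$\int_0^1\phi_i^2=1$. Let $\xi_i$ be a real random variable with $P(\xi_i=0)=0$,
and let $T_i$ satisfy \textup{(a)} and \textup{(b)}. The dependence between $\xi_i$
and $T_i$ is arbitrary. Put $X_i=\xi_i\phi_i$ and $\wX_i=X_i\circ T_i^{-1}$. Then
\[
\wX_1\eqd\wX_2\iff
\Big\{\phi_1=\sigma\phi_2\ \text{ and }\ (\xi_1,T_1)\eqd(\sigma\xi_2,T_2)
\ \text{ for some }\sigma\in\{-1,1\}\Big\}.
\]
\end{theorem}

Proofs are collected in Appendix~\ref{proofs}. A $C^1$ function whose derivative
has countably many zeros is nowhere flat, so Theorem~\ref{thm:main} contains
Theorem~1 of \citet{CP21}. In particular it gives their conclusions $T_1\eqd T_2$,
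$\phi_1=\pm\phi_2$ and $\xi_1\eqd\pm\xi_2$.

Like \citet{FH19}, we have made two points of the original statement explicit. The
condition $P(\xi_i=0)=0$ is used in the original proof, which takes $\wX_i$ to be
almost surely nonconstant. Also, the right-hand side must refer to the joint law of
$(\xi_i,T_i)$, which reduces to the two marginal laws under independence.
Counterexamples~\ref{ce:atom} and~\ref{ce:joint} show that the theorem is false
without these two readings, even for smooth models.

In all three counterexamples, $\varepsilon=\pm1$ with equal probabilities, and
$b\not\equiv0$ is a smooth function with $b(0)=b(1)=0$ and $\|b'\|_\infty<1$. The
maps $Id\pm\varepsilon b$ then satisfy (a) and (b).

\begin{counterexample}[A flat stretch]\label{ce:flat}
Let $\phi$ be any template that is constant on some $[u,v]$ with $u<v$, and take
$b$ supported in $[u,v]$. The warp $Id+\varepsilon b$ maps $[u,v]$ onto itself and
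fixes every other point, so it produces the same data as the warp $Id$. Thus a
continuous template identifies the law of the warp if and only if it is nowhere flat.
\end{counterexample}

\begin{counterexample}[An atom at zero]\label{ce:atom}
Let $\phi_1(t)=\phi_2(t)=\sqrt3\,t$, and let $\xi_1=\xi_2=\xi$ be
Bernoulli$(1/2)$ and independent of $\varepsilon$. The warps $T_1=Id$ and
$T_2=Id+(1-\xi)\varepsilon b$ satisfy (a) and (b) and have different laws. They
differ only when $\xi=0$, so $\wX_1=\wX_2$.
\end{counterexample}

\begin{counterexample}[Equal marginal laws]\label{ce:joint}
With the same templates, let $\xi_1=\xi_2=\varepsilon$, $T_1=Id+\varepsilon b$ and
$T_2=Id-\varepsilon b$. Then $T_1\eqd T_2$. But given $\wX_i(1)>0$, the curve
$\wX_i$ is $\sqrt3\,(Id+b)^{-1}$ for $i=1$ and $\sqrt3\,(Id-b)^{-1}$ for $i=2$.
So the observations have different laws.
\end{counterexample}

The next statement contains Theorem~2.1 of \citet{FH19} and the vertical shift
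theorem in the supplement of \citet{CP21}.

\begin{corollary}[Vertical Shifts]\label{cor:shift}
In the setting of Theorem~\ref{thm:main}, take instead $X_i=\zeta_i+\xi_i\phi_i$,
where $\zeta_i$ is any real random variable. Then $\wX_1\eqd\wX_2$ if and only if
$(X_1,T_1)\eqd(X_2,T_2)$. When $\int_0^1\phi_1=\int_0^1\phi_2=0$, this holds if and
only if $\phi_1=\sigma\phi_2$ and
$(\zeta_1,\xi_1,T_1)\eqd(\zeta_2,\sigma\xi_2,T_2)$ for some $\sigma\in\{-1,1\}$.
\end{corollary}

\section{Rigidity and Coupling}

We need two facts. The first says that warping a nowhere flat function cannot
imitate a change of vertical scale or level. Theorem~\ref{thm:main} uses only the
case $d=0$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\phi\in C[0,1]$ be nowhere flat and let $g\in\mathscr{H}$. If
$\phi\circ g=c\phi+d$ for some real numbers $c,d$, then $g=Id$.
\end{lemma}

The second is a standard fact about random variables; see, e.g.,
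\citet[Lemma~7.6]{Vill03}.

\begin{gluing}
Let $(U_1,Y_1)$ and $(U_2,Y_2)$ be pairs of random elements of Polish spaces, with
$Y_1\eqd Y_2$. Then some probability space carries $U_1^*,U_2^*,Y$ such that
$(U_i^*,Y)\eqd(U_i,Y_i)$ for $i=1,2$.
\end{gluing}

Indeed, draw $Y$ from the common law, and then draw each $U_i^*$ from the regular
conditional distribution of $U_i$ given $Y_i$, evaluated at $Y$. This involves
nothing about warps or rank, and applies equally to unidentifiable models.

\begin{remark}[Scope]
Our argument proves uniqueness and does not supply an estimator. The registration
procedure of \citet{CP21} and its asymptotic theory still depend on the local
variation measure, and we do not revisit them.
\end{remark}

\appendix

\section{Proofs of Formal Statements}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For a closed interval $I\subseteq[0,1]$, put $w(I)=\max_I\phi-\min_I\phi$. The
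hypothesis gives $w(g(I))=|c|\,w(I)$, and taking $I=[0,1]$ shows that $|c|=1$.

Fix $t_0\in[0,1]$ and set $t_{n+1}=g(t_n)$. Since $g$ is increasing, this sequence
is monotone, so it has a limit $p$. Let $I_n$ be the closed interval between $t_n$
and $t_{n+1}$. Then $I_{n+1}=g(I_n)$, so $w(I_0)=w(I_n)$ for all $n$, while
$w(I_n)\to0$ because $\phi$ is continuous at $p$. Hence $\phi$ is constant on
$I_0$. As $\phi$ is nowhere flat, $g(t_0)=t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the right-hand side holds, then
$\wX_1\eqd(\sigma\xi_2)(\sigma\phi_2)\circ T_2^{-1}=\wX_2$. Conversely, suppose
that $\wX_1\eqd\wX_2$.

\smallskip
\emph{Step 1: Couple the models.} Apply the gluing lemma with $U_i=(\xi_i,T_i)$
and $Y_i=\wX_i$. This preserves the law of each pair $(\xi_i,T_i)$, and hence both
the hypotheses and the claim. So we may assume that $\wX_1=\wX_2$ almost surely.
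After discarding a null set, we have $\wX_1=\wX_2$, $\xi_1\xi_2\neq0$ and
$T_1,T_2\in\mathscr{H}$ at every outcome. Composing with $T_1$ gives
\begin{equation}\label{key}
\xi_1\phi_1=\xi_2\,\phi_2\circ H,\qquad\text{where } H=T_2^{-1}\circ T_1 .
\end{equation}

\emph{Step 2: The relative warp is deterministic.} Let $h$ be the value of $H$ at
one fixed outcome. At any outcome, \eqref{key} shows that $\phi_2\circ H$ and
$\phi_2\circ h$ are both nonzero multiples of $\phi_1$. Thus
$\phi_2\circ(H\circ h^{-1})$ is a multiple of $\phi_2$, and Lemma~\ref{lem:rigid}
gives $H=h$.

\smallskip
\emph{Step 3: Take the mean.} Now $T_1=T_2\circ h$ with $h$ deterministic, so by (b),
\[
t=E\{T_1(t)\}=E\{T_2(h(t))\}=h(t),\qquad t\in[0,1].
\]
Therefore $T_1=T_2$, and \eqref{key} reads $\xi_1\phi_1=\xi_2\phi_2$. The templates
are thus proportional. Both have unit norm, so $\phi_1=\sigma\phi_2$ for a
deterministic $\sigma\in\{-1,1\}$, and then $\xi_1=\sigma\xi_2$. The pairs
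$(\xi_1,T_1)$ and $(\sigma\xi_2,T_2)$ coincide under the coupling, so they have the
same law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Both ``if'' statements are immediate. Suppose that $\wX_1\eqd\wX_2$, and repeat the
preceding proof with $U_i=(\zeta_i,\xi_i,T_i)$. Equation \eqref{key} becomes
$\zeta_1+\xi_1\phi_1=\zeta_2+\xi_2\,\phi_2\circ H$. In Step~2 this yields
$\phi_2\circ(H\circ h^{-1})=c\phi_2+d$ for some $c,d$ depending on the outcome, so
Lemma~\ref{lem:rigid} again gives $H=h$. Step~3 gives $h=Id$, whence $T_1=T_2$ and
$X_1=X_2$ under the coupling. If both templates have integral zero, integrating
$X_1=X_2$ gives $\zeta_1=\zeta_2$. Then $\xi_1\phi_1=\xi_2\phi_2$, and we finish as
in Step~3.
\end{proof}

\end{document}
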